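\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mv}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The pressure of a network learning from examples, without interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Hopfield network that Agliari, Alemanno, Barra and De Marzo build on $M$ blurred examples of each of $\alpha N$ archetypes, and we give an elementary proof of their replica symmetric formula for its quenched pressure. The pressure is the contribution of one neuron, plus $\alpha M$ times that of one example, minus an energy term. A single lemma, based on Jensen's inequality, evaluates all three. The proof needs no interpolating model, hidden layer, differentiation or integration by parts. It also assumes less: only the neuron overlap and the example magnetizations have to self-average, and only in the network itself. The self-averaging of the hidden overlap and the self-consistency equations follow as consequences.
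\end{abstract}

\keywords{Neural Networks $|$ Replica Symmetry $|$ Cavity Method}

\maketitle

Much of the theory of associative memories rests on the formula of Amit, Gutfreund and Sompolinsky \cite{AGS} for the pressure of the Hopfield network \cite{Hopfield} at high storage. Agliari, Alemanno, Barra and De Marzo \cite{AABD} extended it to a network that never sees its patterns, the ``archetypes'', and receives only blurred examples of them. Their main theorem (Theorem~1 of their supplement) gives the quenched pressure of this network under the replica symmetric assumption, namely that the order parameters self-average. Their phase diagram for learning is derived from it.

The proof in \cite{AABD} uses Guerra's interpolation. The shortest version of this argument known to us is that of Barra, Genovese and Guerra \cite{BGG} for Gaussian patterns, and a variant based on a transport equation appears in \cite{AABF}. An older route is the cavity method \cite{MPV}. Pastur, Shcherbina and Tirozzi \cite{PST} derived the saddle point equations of the Hopfield model from the self-averaging of the Edwards--Anderson parameter, and Talagrand \cite{Talagrand} established replica symmetry in part of the phase diagram. Recently, variational formulas valid at every temperature have been proved for binary and Gaussian patterns \cite{ABCHIM}, and announced for the latter in \cite{CCM}. These rest on the Hamilton--Jacobi theory of non-convex spin glasses and are not used here.

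Interpolation comes at a price. The theorem concerns one network, but the proof constructs a continuum of auxiliary systems and needs the order parameters to self-average, around the same values, in all of them. Can the pressure be read off the network itself?

We show that it can. To pass from $N$ to $N-1$ neurons, one deletes a neuron, deletes a bounded number of examples and adjusts the coupling constant. In each step two Boltzmann weights differ by a factor $e^V$, where $V$ is \emph{nonnegative} and has a bounded second moment in the system that contains it. These two facts are enough to take every limit, although $e^V$ may have infinite mean. What is left is a pair of one-dimensional Gaussian integrals.

The paper is organized as follows. We state the result in Sec.~\ref{sec:result}, explain the three steps in Sec.~\ref{sec:steps} and compare with earlier arguments in Sec.~\ref{sec:compare}. The Supplementary Information contains the complete proof.

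\section*{Results}

\subsection{The replica symmetric pressure}\label{sec:result}

The network has $N$ binary neurons and is supplied with $M$ examples of each of $K=\lfloor\alpha N\rfloor$ archetypes. The examples of the first archetype are binary, with quality $r$, and a field $J$ points along that archetype. As in \cite{AABD}, the examples of the other archetypes are Gaussian (Definition~\ref{def:model}).

Assume that the overlap $q_{12}$ of two replicas converges in probability to a constant $\bar q$, and that the magnetizations $n_1,\dots,n_M$ along the binary examples converge in probability to a constant $\bar n$. We prove (Theorem~\ref{thm:main}) that $\beta(1-\bar q)<1$, that the hidden overlap of the dual Boltzmann machine converges in probability to
\begin{equation}\label{eq:p}
\bar p=\frac{\beta\bar q}{[1-\beta(1-\bar q)]^2},
\end{equation}
and that the quenched pressure converges to
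\begin{align}
A={}&\log2+\E\log\cosh h-\frac{\beta M}{2}\bar n^2
-\frac{\beta\alpha M}{2}\bar p(1-\bar q)\nonumber\\
&-\frac{\alpha M}{2}\Big(\log[1-\beta(1-\bar q)]
-\frac{\beta\bar q}{1-\beta(1-\bar q)}\Big).\label{eq:A}
\end{align}
Here
\begin{equation}\label{eq:h}
h=J+\beta\bar n\sum_{a=1}^M\chi_a+\sqrt{\alpha\beta\bar pM}\,\phi ,
\end{equation}
where $\phi$ is a standard Gaussian and the $\chi_a$ are random signs of mean $r$, all independent. Equation~\eqref{eq:A} is the formula of \cite{AABD}. We impose no smallness condition on the load, on $\beta$ or on the field.

\subsection{Three increments}\label{sec:steps}

Put $\gamma=\alpha M$, $s=\beta(1-\bar q)$ and $\psi=1-s$.

A Gaussian example $g$ enters the Boltzmann weight through the factor $e^{X^2/2}$, where $X=\sqrt{\beta/N}\,g\cdot\sigma$. In the network without $g$, the field $X$ is asymptotically Gaussian, with quenched mean $\sqrt{\beta\bar q}\,\phi$ and thermal variance $s$. The example therefore adds to $\E\log Z$ the amount
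\begin{equation}\label{eq:ex}
\Delta_{\rm ex}=-\frac12\log\psi+\frac{\beta\bar q}{2\psi}.
\end{equation}

A neuron enters through its self-coupling and the factor $2\cosh X$, where $X$ is now its local field. In the network without that neuron, $X$ is again asymptotically Gaussian, and the previous step supplies its covariance. The neuron adds
\begin{equation}\label{eq:neu}
\Delta_{\rm neu}=\frac{\beta\gamma}{2\psi}+\E\log2\cosh h .
\end{equation}

Raising the coupling constant from $\beta/(N+1)$ to $\beta/N$ adds $-\beta$ times the interaction energy per neuron, which is
\begin{equation}\label{eq:cpl}
\Delta_{\rm cpl}=\frac{\beta M}{2}\bar n^2+\frac\gamma2\Big(\bar p+\frac s\psi\Big).
\end{equation}

Formula \eqref{eq:A} is just
\begin{equation}\label{eq:sum}
A=\Delta_{\rm neu}+\gamma\Delta_{\rm ex}-\Delta_{\rm cpl}.
\end{equation}

\subsection{Comparison with earlier arguments}\label{sec:compare}

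The proofs in \cite{AABD,BGG,AABF} introduce a hidden layer, an auxiliary random field on each layer and a quadratic counterterm. They differentiate along a path $t\in[0,1]$, integrate by parts three times, and tune the path so that the unwanted terms cancel. They then discard a remainder, integrated over $t$, that contains the unbounded hidden overlap. This last step calls for self-averaging along the whole path, as is explicit in \cite[Definition~8]{AABF}. A remainder of this kind is controlled in detail in \cite{ABBFP}, for a different interpolation, assuming that the $\sqrt N$-rescaled fluctuations of all three order parameters have fourth moments bounded uniformly in $t$.

None of these constructions, steps or extra hypotheses occurs below. Our only input beyond basic probability is the standard bound on the norm of a Gaussian matrix. The gain lies in tools and hypotheses: with its remainder simply dropped, the computation in \cite{BGG} is no longer than ours, but it does not prove the formula from an assumption on the network alone. We know of no earlier direct proof of that statement. Since the network is the endpoint $t=1$ of the path, our theorem also covers the assumption made along the whole path.

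Several ingredients are known. The closest result in spirit is \cite{PST}. Removing a pattern or a neuron is the classical cavity method \cite{MPV,Talagrand}, and writing the pressure as an increment in $N$ is the scheme of Aizenman, Sims and Starr \cite{ASS}. That concentrated overlaps produce Gaussian projections is familiar from \cite{DF}, and the polynomial approximation in Lemma~\ref{lem} is a standard device \cite[Sec.~1.3]{Panchenko}. Part (a) of that lemma is a contiguity statement; see \cite{MRS} for a contiguity approach to replica symmetric marginals. Rotation invariance is used in \cite{CCM} to show that no single Gaussian pattern is retrieved. Our contribution is to combine these so that inequality \eqref{eq:jensen} replaces all exponential estimates, and a fourth moment identity replaces the assumption on the hidden overlap.

\section*{Conclusions}

The replica symmetric pressure of \cite{AABD} follows from the self-averaging of $q_{12}$ and of the $n_a$ at the given values of the control parameters. The same argument shows that the limits must solve the self-consistency equations (Corollary~\ref{cor}), so stationarity of \eqref{eq:A} need not be postulated.

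Like the original theorem, ours is conditional: it does not say where replica symmetry holds. It also keeps the Gaussian law that \cite{AABD} assigns to the examples of the non-retrieved archetypes, and it makes no claim about a fully binary dataset.

\onecolumngrid
\bigskip
\begin{center}
\bf Supplementary Information
\end{center}
\appendix

\section{Cavity approach}

\subsection{Setting and definitions}

Fix $\alpha,\beta>0$, $J\in\R$, $r\in[-1,1]$ and an integer $M\ge1$. Let $K=\lfloor\alpha N\rfloor$, with $N$ large.

\begin{definition}[The model of \cite{AABD}]\label{def:model}
For $i\le N$, $\mu\le K$ and $a\le M$, take independent random variables as follows: $\xi_i^\mu$ is a uniform sign, $\chi_i^{1,a}$ is a sign of mean $r$, and $\chi_i^{\mu,a}$ is a standard Gaussian for $\mu\ge2$. The quenched pressure is
\[
A_N=\frac1N\E\log\sum_{\sigma\in\{-1,1\}^N}
\exp\Big[J\sum_i\xi_i^1\sigma_i+\frac\beta{2N}\sum_{\mu,a}
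\Big(\sum_i\xi_i^\mu\chi_i^{\mu,a}\sigma_i\Big)^2\Big].
\]
\end{definition}

The substitution $\sigma_i\to\xi^1_i\sigma_i$ removes the archetypes. It leaves the $M$ sign vectors $\chi^a=\chi^{1,a}$ and, independently of them, $P_N=M(K-1)$ independent standard Gaussian vectors. Note that $P_N/N\to\gamma=\alpha M$. We work in this gauge and let the sizes and the coupling constant vary separately.

\begin{definition}\label{def:net}
Let $G$ be a $P\times N$ matrix of independent standard Gaussians, and let $D$ consist of the rows $\chi^1,\dots,\chi^M$ followed by those of $G$. The network $(N,P,b)$ is the Gibbs measure associated with
\[
F(N,P,b)=\E\log\sum_{\sigma\in\{-1,1\}^N}\exp\Big[J\sum_i\sigma_i+\frac b2|D\sigma|^2\Big].
\]
The brackets $\mv{\cdot}$ average over the disorder and over replicas $\sigma^1,\sigma^2,\dots$ drawn independently from this measure. Convergence in probability or in law refers to this joint average. We set
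\[
q_{ll'}=\frac{\sigma^l\cdot\sigma^{l'}}N,\qquad
n_a=\frac{\chi^a\cdot\sigma}N,\qquad
m=\frac1N\sum_i\sigma_i,\qquad
y=\sqrt b\,G\sigma\in\R^P,
\]
and we write $y^l$ for the value of $y$ at $\sigma^l$.
\end{definition}

Thus $NA_N=F(N,P_N,\beta/N)$. In the dual Boltzmann machine of \cite{AABD}, the hidden layer $z\in\R^P$ has conditional density proportional to $e^{-|z|^2/2+z\cdot y}$, so it equals $y$ plus an independent standard Gaussian vector. Its overlap is $p_{12}=z^1\cdot z^2/P$. We mention it only to identify our $\bar p$ with that of \cite{AABD}.

\begin{definition}\label{def:rs}
The model is \emph{replica symmetric} if there are constants $\bar q,\bar n$ such that, in the network $(N,P_N,\beta/N)$, we have $q_{12}\to\bar q$ and $n_a\to\bar n$ for every $a$, in probability as $N\to\infty$.
\end{definition}

We assume this from now on. Since $0\le\mv{q_{12}}\le1$, we have $\bar q\in[0,1]$. As before, $s=\beta(1-\bar q)$ and $\psi=1-s$, while $\bar p$, $h$ and the three increments are defined by \eqref{eq:p} and \eqref{eq:h}--\eqref{eq:cpl}.

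The operator norm $\|G\|$ exceeds $\sqrt N+\sqrt P+t$ with probability at most $e^{-t^2/2}$, for every $t>0$ \cite[Theorem~II.13]{DS}. Since $\|G\|^2\le\|D\|^2\le MN+\|G\|^2$, it follows that
\begin{equation}\label{eq:norm}
\text{every moment of $\|D\|^2/N$ is bounded as long as $P/N$ is bounded.}
\end{equation}

\subsection{Removal of a nonnegative term}

For each $N$, let $\omega_0$ be a random probability measure on a finite set and let $X$ be a random real function on that set. Fix a continuous $v:\R\to[0,\infty)$ and put
\[
V=v(X),\qquad L=\log\omega_0(e^V),\qquad \omega=e^{V-L}\omega_0 .
\]
The brackets $\mv{\cdot}_0$ and $\mv{\cdot}$ average over all the disorder, including that in $X$, and over replicas drawn from $\omega_0$ and $\omega$ respectively. Write $X^l=X(\sigma^l)$. For sequences, convergence in law means convergence of finite-dimensional distributions.

\begin{lemma}\label{lem}
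Assume that $\mv{V^2}\le C$ for all $N$.

\emph{(a)} If a function of the disorder and of a fixed number of replicas tends to a constant in probability under $\mv{\cdot}$, then it does so under $\mv{\cdot}_0$.

\emph{(b)} Let $u$ be a real random variable, $\tau\ge0$ a constant and $\nu=\mathcal N(u,\tau)$. Suppose that, under $\mv{\cdot}_0$, the sequence $(X^l)_{l\ge1}$ converges in law to a sequence that is i.i.d.\ with law $\nu$ given $u$. Then
\[
\E L\to\E\log\nu(e^v)<\infty ,
\]
and, under $\mv{\cdot}$, the sequence $(X^l)$ converges in law to one that is i.i.d.\ with law $\nu'=e^v\nu/\nu(e^v)$ given $u$.
\end{lemma}

\begin{proof}
For $k\ge0$, define $L_k$ and $\omega_k$ like $L$ and $\omega$, with $v_k=\min(v,k)$ in place of $v$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
0\le L-L_k=-\log\omega\big(e^{-(V-k)_+}\big)\le\omega\big((V-k)_+\big).
\end{equation}

(a) The case $k=0$ gives $L\ge0$ and $\E L\le\sqrt C$. As $V\ge0$, we have $\omega_0\le e^L\omega$. For an event $B$ involving $\ell$ replicas, splitting according to whether $L\le k$ gives $\mv{1_B}_0\le e^{\ell k}\mv{1_B}+\sqrt C/k$. Let $N\to\infty$ and then $k\to\infty$.

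(b) Let $f$ be a bounded continuous function of $X^1,\dots,X^\ell$. First consider $v_k$. The variable $U=\omega_0(e^{v_k(X)})$ lies in $[1,e^k]$, and
\[
\E L_k=\E\log U,\qquad
\E\,\omega_k^{\otimes\ell}(f)=\E\Big[U^{-\ell}\,\omega_0^{\otimes\ell}\Big(f\prod_{l\le\ell}e^{v_k(X^l)}\Big)\Big].
\]
Approximate $\log U$ and $U^{-\ell}$ by polynomials, uniformly on $[1,e^k]$. Each factor $U$ is an average over one more replica, so both expressions become $\mv{\cdot}_0$-averages of bounded continuous functions of finitely many $X^l$. These converge by hypothesis. Hence (b) holds with $v_k$ in place of $v$.

Now remove the cutoff. By \eqref{eq:jensen} and $(V-k)_+\le V^2/k$, we have $\E(L-L_k)\le C/k$. Since $\omega\ge e^{-(L-L_k)}\omega_k$, the total variation distance between $\omega$ and $\omega_k$ is at most $L-L_k$. The cutoff therefore changes $\E L$ and $\mv f$ by $O(1/k)$, uniformly in $N$. On the limiting side, monotone convergence gives $\E\log\nu(e^{v_k})\uparrow\E\log\nu(e^v)\le\sqrt C$. In particular $\nu(e^v)<\infty$ and $e^{v_k}\nu/\nu(e^{v_k})\to\nu'$ in total variation, almost surely.
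\end{proof}

\subsection{Evaluation of the increments}

\begin{proposition}[One example]\label{prop:ex}
Consider networks $(N,P,b)$ with $P/N\to\gamma$ and $Nb\to\beta$, in which $q_{12}\to\bar q$ in probability. Then $\psi>0$, the overlap also tends to $\bar q$ in $(N,P-1,b)$, and
\[
F(N,P,b)-F(N,P-1,b)\to\Delta_{\rm ex}.
\]
Moreover, in the network $(N,P,b)$,
\begin{equation}\label{eq:yy}
\frac{y^l\cdot y^{l'}}P\to\bar p+\frac s\psi\,\delta_{ll'}\qquad\text{in probability.}
\end{equation}
\end{proposition}

\begin{proof}
Let $Y$ be either $y^1$ or $y^1+y^2$. Replacing $G$ by $OG$, with $O$ orthogonal, changes neither the law of the disorder nor the Gibbs measure. So the law of $Y$ under $\mv{\cdot}$ is rotation invariant. The moments of a uniform point on the sphere then give, for the last coordinate of $Y$,
\begin{equation}\label{eq:sphere}
\mv{Y_P^{2k}}=\frac{(2k-1)!!}{P(P+2)\cdots(P+2k-2)}\,\mv{|Y|^{2k}} .
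\end{equation}
As $|Y|^2\le4Nb\|D\|^2$, every moment of $Y_P$ is bounded by \eqref{eq:norm}.

We may thus apply Lemma~\ref{lem} with $\omega_0$ the network $(N,P-1,b)$, $X=y_P$ and $v(x)=x^2/2$. Then $\omega$ is the network $(N,P,b)$ and $\E L$ is the required difference. By (a), $q_{12}\to\bar q$ under $\mv{\cdot}_0$. Under $\mv{\cdot}_0$ the last row of $G$ is independent of the replicas. Given the replicas, $(X^l)$ is therefore a centered Gaussian sequence with covariance $Nb\,q_{ll'}$, which tends in probability to $\beta\bar q+s\delta_{ll'}$. So (b) applies with $u=\sqrt{\beta\bar q}\,\phi$ and $\tau=s$.

If $s\ge1$ then $\nu(e^v)=\infty$, which (b) excludes. Hence $\psi>0$, and completing the square gives
\[
\nu(e^v)=\psi^{-1/2}e^{u^2/(2\psi)},\qquad \nu'=\mathcal N(u/\psi,\,s/\psi).
\]
The first identity yields $\E L\to\Delta_{\rm ex}$. The second shows that, under $\mv{\cdot}$, the pair $(y_P^1,y_P^2)$ converges in law to a centered Gaussian pair with covariance $\bar p+(s/\psi)\delta_{ll'}$. Thus $Y_P$ converges, with all its moments, to a centered Gaussian; call its variance $c$. By \eqref{eq:sphere},
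\[
\frac{\mv{|Y|^2}}P=\mv{Y_P^2}\to c,\qquad
\frac{\mv{|Y|^4}}{P^2}=\frac{P+2}{3P}\mv{Y_P^4}\to c^2 .
\]
So $|Y|^2/P\to c$ in probability for both choices of $Y$, and \eqref{eq:yy} follows by polarization.
\end{proof}

\begin{proposition}[One neuron]\label{prop:neu}
The overlap tends to $\bar q$ in probability in the network $(N-1,P_N,\beta/N)$, and
\[
F(N,P_N,\beta/N)-F(N-1,P_N,\beta/N)\to\Delta_{\rm neu}.
\]
\end{proposition}

\begin{proof}
Write $b=\beta/N$ and $P=P_N$, and mark with a tilde the quantities built from the first $N-1$ neurons. Let $d=(\chi^1_N,\dots,\chi^M_N,g)$, with $g\in\R^P$, be the last column of $D$. Since $D\sigma=\tilde D\tilde\sigma+\sigma_Nd$, summing the Boltzmann weight over $\sigma_N$ gives the weight of $(N-1,P,b)$ times $e^{b|d|^2/2}\,2\cosh X$, where
\[
X=J+b\,d\cdot\tilde D\tilde\sigma
=J+b(N-1)\sum_a\chi_N^a\tilde n_a+\sqrt b\,g\cdot\tilde y .
\]
Take $\omega_0$ to be the network $(N-1,P,b)$ and $v(x)=\log2\cosh x$. Then $\omega$ is the law of $\tilde\sigma$ in $(N,P,b)$, and the required difference is $b(M+P)/2+\E L$.

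To check the hypothesis of Lemma~\ref{lem}, let $W$ be $bD^{\mathsf T}D$ with its diagonal set to zero. Then $X-J=(W\sigma)_N$ and $\|W\|\le2b\|D\|^2$. By symmetry among the neurons,
\[
\mv{(X-J)^2}=\frac1N\mv{|W\sigma|^2}\le\E\|W\|^2 ,
\]
which is bounded by \eqref{eq:norm}. As $0\le v(x)\le\log2+|x|$, so is $\mv{V^2}$.

Deleting the neuron changes $q_{12}$ and $n_a$ by $O(1/N)$, and $\mv{|y-\tilde y|^2}/P=b\to0$. The limits in Definition~\ref{def:rs} and in \eqref{eq:yy} therefore hold for $\tilde q_{12}$, $\tilde n_a$ and $\tilde y$ under $\mv{\cdot}$, and by (a) also under $\mv{\cdot}_0$. Under $\mv{\cdot}_0$ the column $d$ is independent of $\tilde D$ and of the replicas. Given everything but $g$, the sequence $(X^l)$ is thus Gaussian, with means $J+\beta\bar n\sum_a\chi^a_N+o(1)$ and covariance
\[
b\,\tilde y^l\cdot\tilde y^{l'}=\beta\gamma\Big(\bar p+\frac s\psi\delta_{ll'}\Big)+o(1),
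\]
where the errors vanish in probability. So (b) applies with $u=h$ and $\tau=\beta\gamma s/\psi$. Since $\nu(2\cosh)=2e^{\tau/2}\cosh h$, the difference tends to
\[
\frac{\beta\gamma}2+\frac{\beta\gamma s}{2\psi}+\E\log2\cosh h=\Delta_{\rm neu}.\qedhere
\]
\end{proof}

\begin{proposition}[The coupling constant]\label{prop:cpl}
We have $F(N,P_N,\beta/N)-F(N,P_N,\beta/(N+1))\to\Delta_{\rm cpl}$.
\end{proposition}

\begin{proof}
Let $\omega$ and $\omega_0$ be these two networks, in this order, and let $y=\sqrt{\beta/N}\,G\sigma$. Their exponents differ by
\[
X=\frac{\beta|D\sigma|^2}{2N(N+1)}
=\frac N{N+1}\Big(\frac\beta2\sum_an_a^2+\frac{|y|^2}{2N}\Big).
\]
Since $0\le X\le\beta\|D\|^2/N$, Lemma~\ref{lem} applies with $v(x)=|x|$. By Definition~\ref{def:rs} and \eqref{eq:yy}, $X\to\Delta_{\rm cpl}$ in probability under $\mv{\cdot}$, hence under $\mv{\cdot}_0$ by (a). Now use (b) with $u=\Delta_{\rm cpl}$ and $\tau=0$.
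\end{proof}

\subsection{The quenched pressure and the self-consistency equations}

\begin{theorem}\label{thm:main}
If the model is replica symmetric in the sense of Definition~\ref{def:rs}, then $\beta(1-\bar q)<1$, the hidden overlap $p_{12}$ converges in probability to the value \eqref{eq:p}, and $A_N$ converges to the value \eqref{eq:A}.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:ex} gives $\psi>0$. Given $y^1$ and $y^2$, the overlap $p_{12}$ has mean $y^1\cdot y^2/P_N$ and variance $(|y^1|^2+|y^2|^2+P_N)/P_N^2$, so $p_{12}\to\bar p$ by \eqref{eq:yy}.

For the pressure, follow $F$ along the chain
\[
\Big(N,P_N,\frac\beta N\Big),\quad
\Big(N-1,P_N,\frac\beta N\Big),\quad
\Big(N-1,P_{N-1},\frac\beta N\Big),\quad
\Big(N-1,P_{N-1},\frac\beta{N-1}\Big).
\]
The first step is Proposition~\ref{prop:neu} and the last is Proposition~\ref{prop:cpl}. The middle step deletes $P_N-P_{N-1}\le M\lceil\alpha\rceil$ examples. The limit of the overlap survives each deletion, so Proposition~\ref{prop:ex} applies by induction to $(N-1,P_N-j,\beta/N)$ for every fixed $j\ge0$. Therefore
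\[
NA_N-(N-1)A_{N-1}=\Delta_{\rm neu}+(P_N-P_{N-1})\Delta_{\rm ex}-\Delta_{\rm cpl}+o(1).
\]
Summing these increments and dividing by $N$ shows that $A_N$ converges to the right side of \eqref{eq:sum}. The term $\gamma\Delta_{\rm ex}$ is the second line of \eqref{eq:A}. Since $(\beta-s)/\psi=\beta\bar q/\psi=\psi\bar p$, we also have
\[
\Delta_{\rm neu}-\Delta_{\rm cpl}
=\E\log2\cosh h-\frac{\beta M}2\bar n^2+\frac\gamma2(\psi-1)\bar p ,
\]
which is the first line.
\end{proof}

\begin{corollary}\label{cor}
Under the same assumption,
\[
\bar q=\E\tanh^2h,\qquad
\bar n=\E\Big[\frac1M\sum_{a=1}^M\chi_a\tanh h\Big],\qquad
\lim_{N\to\infty}\mv m=\E\tanh h .
\]
\end{corollary}

\begin{proof}
In the proof of Proposition~\ref{prop:neu}, the mean of $\sigma_N$ given $\tilde\sigma$ and the disorder is $\tanh X$. By symmetry among the neurons,
\[
\mv{q_{12}}=\mv{\tanh X^1\tanh X^2},\qquad
\mv{n_a}=\mv{\chi^a_N\tanh X},\qquad
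\mv m=\mv{\tanh X}.
\]
Apply Lemma~\ref{lem}(b), noting that $\nu'(\tanh)=\nu(\sinh)/\nu(\cosh)=\tanh h$. For $\mv{n_a}$, apply it conditionally on each value of $(\chi^1_N,\dots,\chi_N^M)$ that has positive probability. This conditioning changes the bound on $\mv{V^2}$ by at most a constant factor and does not affect the law of $\tilde D$.
\end{proof}

\begin{remark}
At $J=0$, spin-flip symmetry allows Definition~\ref{def:rs} only with $\bar q=\bar n=0$. As usual, retrieval is described by taking $N\to\infty$ at $J\ne0$ and then $J\to0$. This recovers the zero-field pressure, because $A_N$ is $1$-Lipschitz in $J$.
\end{remark}

\begin{remark}
The rounding $K=\lfloor\alpha N\rfloor$ plays no special role. We used only that $K/N\to\alpha$ and that $K$ has bounded, nonnegative increments in $N$.
\end{remark}

\end{document}
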